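# Two Rocks or Three: A Dichotomy for the Robustness of Deep Learning Driven Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Lin showed that noise of size $\eta$ raises the loss of a network for Full Waveform Inversion (FWI) by at most $\eta\prod_i\|W_i\|_F$. We ask how small the factor multiplying $\eta$ can be for a network that inverts their wave equation on $n$ flat layers made of finitely many rocks. With two rocks and an aperture that reaches the Brewster angle, the optimal factor is $\Theta(n^{3/4})$, for any fixed contrast and bandwidth. With a third rock, or a smaller aperture, it is $e^{\Theta(n)}$ for band-pass data. It remains at least $e^{cn^{1/3}}$ when the band extends to zero frequency. For generalization, two rocks with a rational velocity ratio can be inverted exactly by a four-layer network of polynomial norm, so polynomially many samples suffice. With three rocks and band-pass data, beating a constant prediction by a fixed fraction requires exponential norm.

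## 1 Introduction

FWI reconstructs subsurface velocities from waves recorded at the surface. Its data-driven form trains a network $G$ on pairs consisting of a velocity map $x$ and its seismic data $\mathcal F(x)$. Deng and Lin [1] gave two guarantees for this practice in terms of $P=\prod_i\|W_i\|_F$, the product of the Frobenius norms of the weight matrices. Noise of norm $\eta$ changes the mean absolute error (MAE) by at most $P\eta$. With $N$ samples, the generalization gap is at most of order

$$(1+P)(L\delta+2\eta)+\sqrt{\mathcal N(\delta/2)/N},\tag{1}$$

where $L$ is the Lipschitz constant of $\mathcal F$ and $\mathcal N$ is the covering number of the velocity maps.

Neither bound says how large $P$ must be for the network to be accurate. There is reason for pessimism, because waves typically decay exponentially in a disordered stack of layers. On the other hand, a shot gather contains many angles of incidence, and one favorable angle may be enough. This leads to two questions:

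> *How robust can an accurate FWI network be, as the number of layers grows?*
>
> *When do accurate networks of moderate norm exist at all?*

We answer both for flat layers under the wave equation of [1]. In that equation, two rocks have equal impedance at exactly one angle, the Brewster angle. Within $n^{-1/2}$ of it, every stack of the two rocks transmits a constant fraction of the energy, while a single interface still reflects with amplitude about $n^{-1/2}$. The resulting signal has norm $n^{-3/4}$, and we prove that no arrangement of deeper layers can cancel it. Three rocks have no common Brewster angle.

Our contributions are these.

1. The order $n^{3/4}$ of the best robustness constant for two rocks, with matching bounds and all multiple reflections included.
2. Exponential or stretched-exponential lower bounds in every other case. They hold for all reconstruction methods and for apertures arbitrarily close to grazing incidence.
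3. A corresponding separation between polynomial and exponential weight norms for networks with small test error.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat robustness and generalization. Section 6 lists open problems, and Appendix A handles bands that reach zero frequency.

## 2 Related Work

### 2.1 Stability of Waveform Inversion

Classical error bounds for layer stripping grow exponentially with the number of strong interfaces [2]. So do the Lipschitz stability constants for piecewise constant wave speeds [3]. Band-limited data are known to determine layered media in one dimension [4], and a different inverse problem for the wave equation is known to be exponentially unstable [5]. We know of no earlier stability bound that is polynomial in the number of layers at fixed contrast.

The divergence of the localization length of a *random* stack at the Brewster angle was found by Sipe, Sheng, White and Cohen [6]. Transparent windows of width about $n^{-1/2}$ occur in random polymer models [7]. These works are the closest to ours, but they concern forward propagation. Our upper bound concerns the inverse problem and holds for every pair of stacks.

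We borrow several techniques:

- the nonlinear Plancherel identity of layer stripping [8];
- harmonic-measure estimates on short arcs, as in Borwein and Erdélyi [9];
- the unitary-representation approach to localization of Shubin, Vakilian and Wolff [10];
- Mandache's counting argument [11];
- integer polynomials that are small on an arc [12], a classical tool for power series with integer coefficients.

### 2.2 Generalization of Deep Neural Networks

Bound (1) comes from the framework of Xu and Mannor [13]. Amjad, Lyu and Rodrigues [14] proved a version for inverse problems with Jacobian norms in place of $P$. Golowich, Rakhlin and Shamir [15] gave a bound in terms of $P$ without covering numbers. All of these take the norm of the network as given. Our lower bounds apply to its true Lipschitz constant, so they also limit any sharper estimate of that constant.

## 3 Backgrounds

### 3.1 Full Waveform Inversion

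We use the equation of [1] in the plane:

$$\partial_t^2u=\nabla\cdot(m^2\nabla u)+f.$$

Fix a finite set $\mathcal A$ of at least two positive velocities, called *rocks*, with minimum $a$ and maximum $b$. A medium $x\in\mathcal A^n$ has $m=x_j$ at depths $j-1<z<j$. Both half-spaces $z<0$ and $z>n$ consist of rock $a$, and we put $x_0=x_{n+1}=a$.

Take the Fourier transform with frequency $\omega$ and horizontal wavenumber $\omega p$. The slowness $p$ is the sine of the angle of incidence divided by $a$. The vertical slowness $q_m$ and the impedance $Z_m$ are given by

$$q_m^2=m^{-2}-p^2,\qquad Z_m=m^2q_m.$$

Let $R_x(\omega,p)$ be the reflection coefficient of the stack. We observe it on the window $[\omega_1,\omega_2]\times[0,\bar p]$, where

$$0\le\omega_1<\omega_2<\pi a/2,\qquad 0<\bar p<1/a.$$

Thus each wavelength spans more than four layers, and grazing incidence is excluded. The data and their norm are

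$$\mathcal F(x)=R_x,\qquad \|y\|^2=\int_0^{\bar p}\!\!\int_{\omega_1}^{\omega_2}|y(\omega,p)|^2\,\omega^3\,d\omega\,dp.$$

This is the natural norm for a Ricker point source at the origin. The transformed record on $z=0$ is $i\hat f(\omega)(1+R_x)/(2\omega Z_a)$, and $|\hat f(\omega)|\asymp\omega^2$ on the window. By Plancherel's theorem, $\|\mathcal F(x)-\mathcal F(x')\|$ is comparable to the $L^2$ distance between the two shot gathers filtered to the window.

Throughout, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\mathcal A$ and the window.

### 3.2 Deep Neural Networks

A $d$-layer network alternates affine maps, with linear parts $W_1,\dots,W_d$, and ReLU activations. The rows of $W_1$ are bounded real-linear functionals of the data, and $\|W_1\|_F^2$ is the sum of their squared norms. The loss is $\mathcal L(\hat x,x)=\frac1n\sum_j|\hat x_j-x_j|$. Every network satisfies

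$$\mathcal L(G(y),G(y'))\le P\|y-y'\|,\tag{2}$$

which gives the robustness bound of [1].

### 3.3 Definitions

**Definition 3.1 (Contrast).** Put $\varepsilon(p)=\max_{m\in\mathcal A}|Z_m^2-Z_a^2|$ and $p_*=(a^2+b^2)^{-1/2}$. The *Brewster case* is the case $|\mathcal A|=2$ and $p_*\le\bar p$.

We have
$$Z_m^2-Z_a^2=(m^2-a^2)\big(1-(m^2+a^2)p^2\big).$$
Hence $\varepsilon(p)\asymp|p-p_*|$ in the Brewster case, and $\varepsilon(p)\ge c$ on $[0,\bar p]$ in every other case. Fix a number $p'$ with $p_*<p'<1/b$.

**Definition 3.2 (Layer maps).** The vector $V=(\hat u,m^2\hat u_z/\omega)$ is continuous in $z$ and solves $V_z=\omega X_mV$, where
$$X_m=\begin{pmatrix}0&m^{-2}\\ m^2p^2-1&0\end{pmatrix}.$$
It crosses a layer upward by the real unimodular matrix
$$T_m=e^{-\omega X_m}=\cos(\omega q_m)I-\frac{\sin(\omega q_m)}{q_m}X_m.$$
In the basis $(1,-iZ_a),(1,iZ_a)$ of up- and down-going waves, any real unimodular matrix has the form $\left(\begin{smallmatrix}\bar A&B\\ \bar B&A\end{smallmatrix}\right)$ with $|A|^2-|B|^2=1$. The *layer map* associated with $T_m$ is the disc automorphism $\phi_m(\zeta)=(\bar A\zeta+B)/(\bar B\zeta+A)$.

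No wave arrives from below, so
$$R_x=\phi_{x_1}\circ\cdots\circ\phi_{x_n}(0).$$
Note that $\phi_a(\zeta)=e^{2i\omega q_a}\zeta$, and that the iterate $\phi_m^j$ is the layer map at frequency $j\omega$.

Let $\rho$ be the hyperbolic distance with length element $|d\zeta|/(1-|\zeta|^2)$. It dominates Euclidean distance, and the layer maps preserve it.

**Fact 1.** For $0<\omega\le\omega_2$ and $p\le\bar p$,
$$|\phi_m(0)|\asymp\rho(0,\phi_m(0))\asymp\omega|Z_m^2-Z_a^2|.$$
Consequently $\rho(0,R_x)\le Cn\omega$ and $1-|R_x|^2\ge e^{-Cn\omega}$.

Indeed, $|B|=|Z_m^2-Z_a^2|\,|\sin(\omega q_m)/q_m|/(2m^2Z_a)$, and $\sin(\omega q_m)/q_m\asymp\omega$ whether $q_m$ is real or imaginary.

For $p\le p'$, all $q_m$ are real and bounded below. Continuity of $V$ then gives the usual recursion.

**Fact 2.** For $p\le p'$, put
$$r_j=\frac{Z_{x_{j-1}}-Z_{x_j}}{Z_{x_{j-1}}+Z_{x_j}},\qquad \lambda_j=e^{2i\omega q_{x_j}}.$$
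Then $|r_j|\le\min(C\varepsilon,1-c)$, and $R_x=R_1$, where
$$R_{n+1}=r_{n+1},\qquad R_j=\frac{r_j+\lambda_jR_{j+1}}{1+r_j\lambda_jR_{j+1}}.\tag{3}$$

## 4 Robustness Against Noise

### 4.1 Setup

Let $\kappa_n$ be the infimum of the numbers $\kappa$ for which some network satisfies
$$\mathcal L\big(G(\mathcal F(x)+\mathbf e),x\big)\le\kappa\|\mathbf e\|\quad\text{for all }x\in\mathcal A^n\text{ and all }\mathbf e.$$
By (2), every network that is exact on clean data has $P\ge\kappa_n$. So $\kappa_n$ is the limit of any improvement of the bound $P\eta$ for such networks.

**Theorem 4.1 (Robustness).** *For all large $n$, the following bounds hold.*

| Case | Lower bound on $\kappa_n$ | Upper bound on $\kappa_n$ |
|---|---|---|
| (i) Brewster | $cn^{3/4}$ | $Cn^{3/4}$ |
| (ii) not Brewster, $\omega_1>0$ | $e^{cn}$ | $e^{Cn}$ |
| (iii) not Brewster, $\omega_1=0$ | $e^{cn^{1/3}}$ | $e^{C\sqrt n}$ |

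*In each case there are media with $\mathcal L(x,x')\ge(b-a)/8$ whose data differ in norm by at most $C$ divided by the lower bound.*

The last assertion implies the lower bounds, by taking $\mathbf e=\mathcal F(x')-\mathcal F(x)$. It also covers inexact networks. If the clean error is at most $(b-a)/32$ on every medium, then (2) gives the same lower bounds on $P$, up to constants. Moreover, no method can have error below $(b-a)/16$ for both media when given the midpoint of their data.

We prove (i) and (ii) here, and (iii) in Appendix A.

### 4.2 Upper Bound

The main step is a separation estimate at a single angle. Let $I=[(\omega_1+\omega_2)/2,\omega_2]$.

**Lemma 4.2.** *Suppose $p\le\min(p',\bar p)$ and $|Z_m-Z_{m'}|\ge c_1\varepsilon>0$ for all distinct rocks $m,m'$. Then all distinct $x,x'\in\mathcal A^n$ satisfy*
$$\int_I|R_x-R_{x'}|^2\,d\omega\ge c\,\varepsilon^2e^{-Cn\varepsilon^2},$$
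*where $c,C$ may also depend on $c_1$.*

*Proof.* With $p$ fixed, (3) extends each $R_j$ analytically to the closed upper half-plane, with $|R_j|<1$. For real $r\in(-1,1)$ and $|w|\le1$,
$$\Big|\frac{r+w}{1+rw}\Big|\le|r|+|w|,\qquad \Big|\frac{r+w}{1+rw}-r\Big|\le2|w|.\tag{4}$$
Since $|\lambda_j|\le e^{-c\operatorname{Im}\omega}$, the first inequality and a geometric series give
$$|R_j(\omega)|\le C\varepsilon\,(1+1/\operatorname{Im}\omega).\tag{5}$$

*Step 1: deeper layers cannot cancel the first difference.* Let $k$ be the first index with $x_k\ne x'_k$, and put $g=(R_k-R_k')/\varepsilon$. The hypothesis gives $|r_k-r_k'|\ge c\varepsilon$. By (4) and (5), for $\operatorname{Im}\omega\ge1$,
$$|R_k-r_k|+|R'_k-r'_k|\le C\varepsilon e^{-c\operatorname{Im}\omega}.$$
So there is a constant $H$ such that $|g|\ge c$ on the line $\operatorname{Im}\omega=H$.

Let $\mu$ be harmonic measure on the boundary of the rectangle $I\times[0,2H]$, seen from its center $\omega_0$. Then $\mu(I)\ge c$. Comparison with the four half-planes that define the rectangle shows that $\mu$ has density at most $C$.

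By (5), the integral of $\log|g|$ against $\mu$ over the three sides other than $I$ is at most $C$, because $\log(1+1/s)$ is integrable at $s=0$. Subharmonicity gives $\int\log|g|\,d\mu\ge\log|g(\omega_0)|$. Therefore
$$\int_I\log|g|\,d\mu\ge-C.\tag{6}$$

*Step 2: every stack transmits.* For real $\omega$, (3) gives
$$1-|R_j|^2=\frac{(1-r_j^2)(1-|R_{j+1}|^2)}{|1+r_j\lambda_jR_{j+1}|^2}.$$
Each function $\log|1+r_j\lambda_jR_{j+1}|$ is bounded and harmonic in the upper half-plane. Take logarithms, sum over $j$, and apply the Poisson formula at $\omega=i$:
$$\int_{\mathbb R}\frac{-\log(1-|R_x|^2)}{\pi(1+\omega^2)}\,d\omega=-\sum_{j=1}^{n+1}\log(1-r_j^2)+2\sum_{j=1}^n\log|1+r_j\lambda_j(i)R_{j+1}(i)|.$$
By (5), the right side is at most $Cn\varepsilon^2$. The integrand on the left is nonnegative, so
$$\int_I\log(1-|R_x|^2)\,d\mu\ge-Cn\varepsilon^2.\tag{7}$$
The same holds for $x'$.

*Step 3: combining the estimates.* For real $\omega$, one and the same disc automorphism sends $R_k$ to $R_x$ and $R_k'$ to $R_{x'}$. Automorphisms preserve $|\zeta-\zeta'|^2/\big((1-|\zeta|^2)(1-|\zeta'|^2)\big)$. Hence
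$$|R_x-R_{x'}|^2\ge|R_k-R_k'|^2(1-|R_x|^2)(1-|R_{x'}|^2).\tag{8}$$
By (6)–(8), the mean of $\log|R_x-R_{x'}|^2$ over $I$ with respect to $\mu$ is at least $\log\varepsilon^2-C-Cn\varepsilon^2$. Jensen's inequality and the bound on the density of $\mu$ finish the proof. ∎

*Proof of the upper bounds in (i) and (ii).* Let $\Delta=\min_{x\ne x'}\|\mathcal F(x)-\mathcal F(x')\|$.

In case (i), Lemma 4.2 applies to every $p<p_*$, since $|Z_a-Z_b|=\varepsilon/(Z_a+Z_b)$. Integrating over $0<p_*-p<p_*/\sqrt n$ gives $\Delta^2\ge cn^{-3/2}$.

In case (ii), the lemma applies on a fixed interval of small $p$, since $Z_m=m$ at $p=0$. This gives $\Delta\ge e^{-Cn}$.

It remains to show that $\kappa_n\le b/\Delta$. Using the real inner product, define
$$h_x(y)=\min_{x'\ne x}\frac{\langle y-\mathcal F(x'),\mathcal F(x)-\mathcal F(x')\rangle}{\|\mathcal F(x)-\mathcal F(x')\|^2},\qquad G_j(y)=\max_x\ x_j\max(h_x(y),0).$$
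The function $h_x$ is $1/\Delta$-Lipschitz. It equals $1$ at $\mathcal F(x)$ and is nonpositive at all other clean data. Thus $G$ is exact, and each output is $b/\Delta$-Lipschitz. ReLU networks compute finite maxima and minima, so $G$ is a network. ∎

### 4.3 Lower Bound

We hide a large change under a random overburden. This needs a decay estimate that remains sharp near both $p=p_*$ and $\omega=0$.

A disc automorphism $\phi$ acts unitarily on $L^2$ of the unit circle, with normalized arc length, by
$$U_\phi f=|(\phi^{-1})'|^{1/2}\,f\circ\phi^{-1}.$$
We have $U_{\phi\circ\psi}=U_\phi U_\psi$, and $\phi$ pushes the density $|f|^2$ forward to $|U_\phi f|^2$. Put $U=|\mathcal A|^{-1}\sum_mU_{\phi_m}$.

**Lemma 4.3.** *For $0<\omega\le\omega_2$ and $p\le\bar p$, we have $\|U^k\|\le2e^{-ck\omega^2\varepsilon^2}$.*

*Proof.* We may assume $\varepsilon>0$. Suppose $\|f_0\|=1$ and $\|U^\ell f_0\|\ge1/2$, and write $f_j=U^jf_0$. Then
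$$\frac1{|\mathcal A|}\sum_m\|U_{\phi_m}f_j-f_{j+1}\|^2=\|f_j\|^2-\|f_{j+1}\|^2.$$
Telescoping and Cauchy–Schwarz give, for each $m$,
$$\sum_{j<\ell}\|U_{\phi_m}f_j-f_{j+1}\|\le\sqrt{|\mathcal A|\ell}.$$

Let $\nu$ be the probability measure with density proportional to $\sum_{j<\ell}|f_j|^2$. The normalizing constant is at least $\ell/4$. For $f,f'$ in the unit ball, $\big\||f|^2-|f'|^2\big\|_1\le2\|f-f'\|$. It follows that each $\phi_m$ moves $\nu$ by at most
$$\frac{2\sqrt{|\mathcal A|\ell}+2}{\ell/4}\le\frac{C}{\sqrt\ell}$$
in total variation norm.

Put $s=\lfloor\omega_2/\omega\rfloor$ and $\psi_m=\phi_m^s$. These are the layer maps at the frequency $s\omega\in[\omega_2/2,\omega_2]$. Each moves $\nu$ by at most $\theta=C/(\omega\sqrt\ell)$.

The map $\psi_a$ is a rotation whose angle lies in a fixed compact subset of $(0,\pi)$. Testing against $\zeta$ and $\zeta^2$ gives
$$\Big|\int\zeta\,d\nu\Big|+\Big|\int\zeta^2\,d\nu\Big|\le C\theta.$$
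Hence also $|\int\psi_m\,d\nu|\le C\theta$ for every $m$.

By Fact 1, some $m$ has $r=|\psi_m(0)|\ge c\varepsilon$. Write $\psi_m(\zeta)=e^{i\alpha}(\xi-r)/(1-r\xi)$ with $\xi=e^{i\beta}\zeta$. On the unit circle,
$$\operatorname{Re}\Big(\xi-\frac{\xi-r}{1-r\xi}\Big)=\frac{r(1-\operatorname{Re}\xi^2)}{|1-r\xi|^2}\ge\frac r4(1-\operatorname{Re}\xi^2).$$
Integrating against $\nu$ gives $r\le C\theta$, that is, $\ell\le C/(\omega\varepsilon)^2$. For the first integer $\ell$ above this bound we therefore have $\|U^\ell\|\le1/2$. Submultiplicativity and $\|U\|\le1$ give the lemma. ∎

**Lemma 4.4.** *For a random disc automorphism $\Phi$ and fixed points $\zeta,\zeta'$ of the open disc,*
$$\mathbb E|\Phi(\zeta)-\Phi(\zeta')|^2\le2\,\|\mathbb EU_\Phi\|\,\rho(\zeta,\zeta')^2.$$

*Proof.* Let $f_w(\xi)=\sqrt{1-|w|^2}/|\xi-w|$, the square root of the Poisson kernel. It is a unit vector, $U_\Phi f_w=f_{\Phi(w)}$, and $\langle f_w,1\rangle\ge\frac12\sqrt{1-|w|^2}$. Thus, for every $w$,
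$$\mathbb E\sqrt{1-|\Phi(w)|^2}\le2\|\mathbb EU_\Phi\|.$$
Let $w(s)$ be the unit-speed geodesic from $\zeta$ to $\zeta'$. Since $\Phi$ is an isometry,
$$|\Phi(\zeta)-\Phi(\zeta')|\le\int_0^{\rho(\zeta,\zeta')}\big(1-|\Phi(w(s))|^2\big)\,ds.$$
Apply Cauchy–Schwarz, use $t^2\le\sqrt t$ on $[0,1]$, and take expectations. ∎

Now suppose $x$ and $x'$ share $k$ independent uniform top layers, followed by fixed words $v$ and $v'$. The two lemmas give
$$\mathbb E|R_x-R_{x'}|^2\le4e^{-ck\omega^2\varepsilon^2}\rho(R_v,R_{v'})^2.\tag{9}$$

*Proof of the lower bounds in (i) and (ii).* Take $k=\lfloor n/2\rfloor$. Let $v$ consist entirely of rock $a$, and $v'$ entirely of rock $b$. Then $\mathcal L(x,x')\ge(b-a)/2$, and Fact 1 gives $\rho(R_v,R_{v'})\le Cn$.

In case (ii), $\omega\varepsilon\ge c$ throughout the window. Hence $\mathbb E\|\mathcal F(x)-\mathcal F(x')\|^2\le Cn^2e^{-cn}$.

In case (i), first consider $p\le p'$. The down-going wave in rock $b$ is an eigenvector of $T_b$, so $\phi_b$ fixes the point $r=(Z_a-Z_b)/(Z_a+Z_b)$. Since $R_v=0$, we get $\rho(R_v,R_{v'})\le2\rho(0,r)\le C\varepsilon$. By (9), these slownesses contribute at most
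$$C\int_0^{\omega_2}\omega^3\int_{\mathbb R}s^2e^{-ck\omega^2s^2}\,ds\,d\omega\le Cn^{-3/2}$$
to the expected squared distance.

For $p>p'$ we have $\varepsilon\ge c$, and the contribution is at most
$$C\int_0^{\omega_2}\min\big(1,n^2e^{-ck\omega^2}\big)\,\omega^3\,d\omega\le Cn^{-2}\log^2n.$$
So the expected squared distance is at most $Cn^{-3/2}$. In both cases some overburden does no worse than the expectation, which gives the required pair. ∎

## 5 Generalization Error Bound

### 5.1 Setup

The network in Section 4.2 has exponential size, and its Lipschitz constant does not control $P$. We now ask whether $P$ itself can be moderate.

Training samples are independent copies of $(\mathcal F(x)+\mathbf e,x)$. Let $\mathcal G(P)$ be the class of four-layer networks without biases and with Frobenius product at most $P$, applied to the data with a constant coordinate $1$ appended. For $x$ uniform on $\mathcal A^n$, let $\mathcal L_0=\min_t\mathbb E|x_1-t|$ be the error of the best constant prediction.

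### 5.2 Main Result and Proof

**Theorem 5.1 (Generalization).** *Let $n\ge2$.*

*(a) In the Brewster case, suppose $b^2/a^2$ is rational. Some network in $\mathcal G(n^C)$ with at most $n^C$ neurons satisfies $G(\mathcal F(x)+\mathbf e)=x$ for all $x$ and all $\|\mathbf e\|\le n^{-C}$. For any distribution of such pairs $(x,\mathbf e)$, a minimizer of the training loss over $\mathcal G(n^C)$ has expected test error $O(n^C/\sqrt N)$.*

*(b) Outside the Brewster case, suppose $\omega_1>0$. Let $x$ be uniform on $\mathcal A^n$ and $\mathbf e=0$. For $0<\gamma\le1$, every network, of any depth, with test error at most $(1-\gamma)\mathcal L_0$ has*
$$P\ge c\gamma n^{-1}e^{c\gamma n}.$$

We use two published results.

- **Fekete [12].** If a compact set $K\subset\mathbb C$ is symmetric about the real axis and has logarithmic capacity below $1$, then some nonzero integer polynomial has supremum norm below $1$ on $K$. A proper closed arc of the unit circle has capacity below $1$.
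- **Golowich, Rakhlin and Shamir [15, Theorem 1].** Scalar $d$-layer ReLU networks without biases and with Frobenius product at most $P$ have Rademacher complexity at most $B(\sqrt{2d\log2}+1)P/\sqrt N$ on inputs of norm at most $B$, in any dimension.

*Proof of (a).* We first make the data linear, and then decode them with three hidden layers.

*Linearization.* At $p=p_*$ we have $q_a/q_b=b^2/a^2$. So $2q_a=n_a\tau$ and $2q_b=n_b\tau$ for some integers $n_a>n_b\ge1$ and some $\tau>0$. Define
$$t_j=\sum_{1\le i<j}n_{x_i},\qquad s_j=\mathbf 1[x_j=b]-\mathbf 1[x_{j-1}=b],\qquad S_x(\zeta)=\sum_{j=1}^{n+1}s_j\zeta^{t_j}.$$

For $p$ near $p_*$, we have $r_j=rs_j$, where $r=r(p)=(Z_a-Z_b)/(Z_a+Z_b)$ and $|r|\asymp|p-p_*|$. By (4), $|R_j|\le(n+1)|r|$ for real $\omega$. By (3),
$$|R_j-r_j-\lambda_jR_{j+1}|\le|r_jR_{j+1}|\le(n+1)r^2.$$
Each product $\lambda_1\cdots\lambda_{j-1}$ is within $Cn|p-p_*|$ of $e^{i\omega\tau t_j}$. Summing these errors gives
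$$|R_x(\omega,p)/r(p)-S_x(e^{i\omega\tau})|\le Cn^2|p-p_*|.$$

Let $\Lambda y(\omega)$ be the average of $y(\omega,p)/r(p)$ over $p\in[p_*-2h,p_*-h]$. This linear map into $L^2(I)$ has norm at most $Ch^{-3/2}$. Hence
$$\|\Lambda(\mathcal F(x)+\mathbf e)-S_x(e^{i\omega\tau})\|_{L^2(I)}\le Cn^2h+Ch^{-3/2}\|\mathbf e\|.\tag{10}$$

*First hidden layer.* The arc $\Gamma=\{e^{i\omega\tau}:\omega\in I\}$ lies in the open upper half of the unit circle. Let $K$ be the closure of the complement of $\Gamma\cup\bar\Gamma$ in the circle.

Take Fekete's polynomial for $K$, divide it by the greatest common divisor of its coefficients, and raise it to a power of order $\log n$. This yields an integer polynomial $Q$ of degree $O(\log n)$ that is nonzero modulo $2$ and satisfies
$$|Q|\le\frac1{8(n+1)}\ \text{ on }K,\qquad |Q|\le n^C\ \text{ on the circle}.$$

The coefficients of $QS_x$ are integers of polynomial size. In the Fourier integral for each coefficient, $K$ contributes at most $1/8$, and $\Gamma$ and $\bar\Gamma$ give conjugate contributions.

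On $\Gamma$, replace $S_x$ by $\Lambda y$. By (10), this costs at most another $1/8$ if $h$, and then $\|\mathbf e\|$, are sufficiently small inverse powers of $n$. So each coefficient is within $1/4$ of a linear functional of $y$ of polynomial norm. A piecewise linear function with polynomially many pieces and slopes at most $2$ in absolute value then gives its parity exactly. One hidden layer therefore computes $QS_x$ modulo $2$.

*Second hidden layer.* For $0\le t\le n_an$, let $\chi_t=\sum_{j:t_j\le t}s_j\in\{0,1\}$. It equals $\mathbf 1[x_j=b]$ when $t_j\le t<t_{j+1}$.

Multiplication by $Q$ is injective on $\mathbb F_2[\zeta]$, so it has a linear left inverse. Each $\chi_t$ is therefore the parity of a fixed subset of the bits already computed. One more hidden layer, applied to the sum of those bits, computes it.

*Third hidden layer.* The depth reached at time $t$,
$$D_t=\sum_{0\le i<t}\Big(\frac{1-\chi_i}{n_a}+\frac{\chi_i}{n_b}\Big),$$
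is affine in $\chi$ and strictly increasing in $t$. It equals $j-1$ at $t=t_j$. Since $2n_an_b(D_t-j+1)$ is an even integer,
$$x_j=a+(b-a)\sum_t\mathbf 1\big[2n_an_b(D_t-j+1)+\chi_t=1\big].$$
Each indicator is a function of an integer and needs three ReLUs.

All widths, row norms and biases are polynomial in $n$. Carrying the constant coordinate through the layers turns the biases into weights, so the network belongs to $\mathcal G(n^C)$.

Finally, the minimum training loss is zero and the inputs have bounded norm. Apply symmetrization, contraction and the bound of [15] to each output, and average over the outputs. This gives the stated test error. ∎

*Proof of (b).* Put $k=\lfloor\gamma n/2\rfloor$, and obtain $x'$ from $x$ by resampling all layers below the first $k$. Conditioning on the two lower parts, (9) and Fact 1 give $\mathbb E\|\mathcal F(x)-\mathcal F(x')\|\le Cne^{-ck}$.

The prediction $G(\mathcal F(x'))$ is independent of $x_j$ for $j>k$. Therefore, by (2),
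$$(1-\gamma/2)\mathcal L_0\le\mathbb E\,\mathcal L(G(\mathcal F(x')),x)\le(1-\gamma)\mathcal L_0+CPne^{-ck}.$$
Rearranging proves the claim. ∎

Both parts bear on (1). An exact network has $PL\ge1$, so the first term of (1) is below $b-a$ only if $\delta<b-a$. In setting (a) the covering number is then $2^n$, whereas polynomially many samples suffice. In setting (b), the term $2P\eta$ makes (1) vacuous for every network that beats a constant by a fixed fraction, unless $\eta$ is exponentially small.

## 6 Conclusion

For flat layers, the factor in the robustness bound of [1] can be brought down to order $n^{3/4}$ in the Brewster case, and no further. In every other case, no choice of architecture, loss or training makes it polynomial.

The positive result depends on the equation used in [1]. For $\partial_t^2u=m^2\Delta u+f$, the impedance is $q_m$, and two rocks are never matched. The same proofs then give rows (ii) and (iii) of Theorem 4.1 even for two rocks.

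Several questions remain open. The exponents $1/3$ and $1/2$ in row (iii) do not match. We have not found the least degree of the polynomial in Theorem 5.1(a), or removed its rationality assumption. The model also assumes known rock velocities, unlimited recording time and offset, and flat layers. It would be interesting to know whether polynomial stability survives the faults considered in the experiments of [1].

## Appendix A. Proof of Theorem 4.1(iii)

**Upper bound.** Take $p$ in the fixed interval of small slownesses used for case (ii), and let $k$ be the first index at which $x$ and $x'$ differ. The function $g=(R_k-R_k')/2$ is bounded by $1$ in the upper half-plane. Step 1 of Lemma 4.2 gives $|g(\omega_0)|\ge c$. The Poisson inequality therefore gives
$$\int_0^{\omega_2}\log|g|\,d\omega\ge-C.$$

Put $h=\omega_2/(2\sqrt n)$. Since $\log|g|\le0$, inequality (8) and Fact 1 show that the mean of $\log|R_x-R_{x'}|^2$ over $[h,2h]$ is at least
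$$-C/h-Cnh\ge-C\sqrt n.$$
Jensen's inequality gives $\Delta^2\ge ch^4e^{-C\sqrt n}$. The bound $\kappa_n\le b/\Delta$ completes the proof.

**Lower bound.** Let $\ell=\lfloor c_0n^{1/3}\rfloor$, where $c_0$ will be chosen small. The other constants below do not depend on $c_0$. Let $J$ be the largest integer with $\ell2^J\le n/2$, and put $h=2^{-J}\omega_2\le4\omega_2\ell/n$.

*An overburden that blocks $\omega\ge h$.* For each $j=0,\dots,J-1$, stack $\ell$ independent uniform rocks, each repeated $2^j$ times. This uses at most $n/2$ layers. Let $\Phi$ be the resulting automorphism.

If $h\le\omega\le\omega_2$, then some $j$ has $2^j\omega\in[\omega_2/2,\omega_2]$. By Lemma 4.3, the corresponding factor of $\mathbb EU_\Phi$ has norm at most $2e^{-c\ell}$. The other factors are averages of unitary operators. Lemma 4.4 and Fact 1 thus give
$$\mathbb E|\Phi(R_v)-\Phi(R_{v'})|^2\le Cn^2e^{-c\ell}\qquad(h\le\omega\le\omega_2)\tag{11}$$
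for any fixed words $v,v'$ that fill the remaining $M\in[n/2,n]$ layers.

*Two words that nearly agree for $\omega\le h$.* For $v\in\{a,b\}^M$, let $T_v=T_{v_1}\cdots T_{v_M}$. Since $X_m$ is affine in $p^2$, expanding the exponentials gives
$$T_v=\sum_{s\ge0}\sum_{i=0}^s(\omega/h)^s(p/\bar p)^{2i}\,T_{s,i}(v),\qquad \sum_i\|T_{s,i}(v)\|\le\frac{(CMh)^s}{s!}\le\frac{(C\ell)^s}{s!}.$$

Fix a large constant $C_1$. Round the entries of all $T_{s,i}(v)$ with $s\le C_1\ell$ to multiples of $e^{-C_1\ell}$. There are $O(\ell^2)$ entries, each bounded by $e^{C\ell}$, so there are at most $e^{C\ell^3}$ outcomes. The omitted terms sum to at most $2e^{-C_1\ell}$. For large $n$, two words with the same outcome therefore satisfy
$$\|T_v-T_{v'}\|\le e^{-C_1\ell/2}\qquad(\omega\le h,\ p\le\bar p).$$

In the basis of Definition 3.2, $R_v=B/A$ with $|A|\ge\max(1,|B|)$. Hence $|R_v-R_{v'}|\le C\|T_v-T_{v'}\|$. By Fact 1, $1-|\zeta|^2\ge e^{-C\ell}$ on the segment joining $R_v$ and $R_{v'}$. For $C_1$ large enough, it follows that
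$$|\Phi(R_v)-\Phi(R_{v'})|\le\rho(R_v,R_{v'})\le e^{-\ell}\qquad(\omega\le h).\tag{12}$$

If $c_0$ is small, some outcome is shared by at least $2^{0.9M}$ words. A Hamming ball of radius $M/4$ contains at most $2^{0.82M}$ words. So two words with that outcome differ in more than $M/4\ge n/8$ places.

Place these two words under the overburden. The resulting media have $\mathcal L(x,x')\ge(b-a)/8$. By (11) and (12), some realization satisfies $\|\mathcal F(x)-\mathcal F(x')\|\le Cne^{-c\ell}$, which proves the lower bound. ∎
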